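# The Price of Linear Scores in Robust Sparse Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust sparse principal component analysis (SPCA) fits a data matrix $X$ with $p$ variables by $XBA^\top$ under the Huber loss, so its scores are linear in the corrupted data. We determine how much this restriction costs in the worst case, relative to the best Huber fit of rank $k$. With $k$ components and $p\ge4k$, the factor is $\Theta(\sqrt k+p^{1/3})$. In contrast, it is $1$ for the squared loss and at most $1+\sqrt k$ for the $\ell_1$ loss, the two losses that the Huber function joins. With $mk$ components, for a fixed integer $m$ and $p\ge 4mk$, the factor is
$$\Theta\big(\sqrt k+k^{1/3}(p/k)^{1/(3m)}\big),$$
uniformly in $k$ and $p$. The lower bound holds for all loadings, and hence for every regularizer and solver. The upper bound needs only $4k$ nonzero entries per loading vector. We also show that a factor $K\ge1000\sqrt k$ takes $\Theta\big(k+k\log(p/k)/\log K\big)$ components when $p\ge2k$.

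## 1 Introduction

Sparse principal components summarize a data set by a few scores, each computed from a few variables. In the formulation of Zou, Hastie and Tibshirani [1], the scores are $XB$ for a sparse matrix $B$, and an orthonormal matrix $A$ maps them back to the data space. Erichson et al. [2] made this model robust by measuring the residual $X-XBA^\top$ with the Huber loss. Because that loss is a Moreau envelope, their method produces an explicit matrix of outliers and keeps a closed-form update for $A$. The outcome resembles the low-rank plus sparse decomposition of robust PCA [3].

The two models differ in one respect. In robust PCA the low-rank part is a free variable. In robust SPCA it is a linear image of the observed data, so the corruption passes through the loadings along with the signal. Whatever this costs is a limit on the model itself, which no faster algorithm or better regularizer can remove.

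One might expect the cost to be small. For the squared loss it is absent, and for the $\ell_1$ loss it is bounded independently of the number of variables. We show that for the Huber loss it grows polynomially with the number of variables, even for one component. A single linear map must then handle both large sparse errors and small dense ones, and these call for different loadings.

**Contributions of this work.** We determine the worst-case ratio between the best loss of the model with $mk$ components and the best Huber loss at rank $k$. For each fixed $m$ and all $p\ge4mk$, our bounds match up to a constant in both $k$ and $p$. The lower bound allows dense loadings and the upper bound uses sparse ones. Thus the worst case is governed by the linearity of the scores, and sparsity at level $4k$ adds only a constant factor. We also find, up to absolute constants, the number of components needed for any ratio $K\ge1000\sqrt k$. As a special case, the lower bound of Song, Woodruff and Zhong [4] on the number of columns needed for a constant-factor rank-one Huber approximation of an $n\times n$ matrix rises from $\Omega(\sqrt{\log n})$ to the optimal $\Omega(\log n)$.

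**Organization.** Section 2 recalls the model and related work. Section 3 states the results. Section 4 constructs the hard data, and Section 5 constructs the sparse loadings. Section 6 discusses the scope of the results. The appendices contain the proofs.

**Notation.** Rows of $X\in\mathbb R^{n\times p}$ are observations, $[p]=\{1,\dots,p\}$, and $X_I$ consists of the columns indexed by $I$. The spectral, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$. For vectors, $\|\cdot\|$ is the Euclidean norm. Singular values $\sigma_i$ are in decreasing order.

## 2 Background

### 2.1 Robust Sparse PCA

The Huber loss is $\rho(x)=x^2/2$ for $|x|\le1$ and $\rho(x)=|x|-1/2$ otherwise. Other thresholds reduce to this one by rescaling the data. Equivalently,
$$\rho(x)=\min_{g+s=x}\ \tfrac12g^2+|s|.\tag{1}$$
For vectors and matrices, $\rho$ is summed over the entries. We will use the elementary inequalities
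$$|x|-\tfrac12\le\rho(x)\le\min\{|x|,\tfrac12x^2\},\qquad \rho(Y)\ge\tfrac12\min\{\|Y\|_F^2,1\},\qquad \rho(Y+Y')\le2\rho(Y)+2\rho(Y').\tag{2}$$

With $r$ components and a regularizer $\psi$, the robust SPCA problem of [2] is
$$\min_{A,B\in\mathbb R^{p\times r}}\ \rho(X-XBA^\top)+\psi(B)\quad\text{subject to}\quad A^\top A=I.\tag{3}$$
It reconstructs an observation $x$ as $Mx$, where $M=AB^\top$. Every $p\times p$ matrix of rank at most $r\le p$ has this form.

### 2.2 Linear Encoders and Column Subsets

For the squared loss, the singular value decomposition shows that linear scores lose nothing. Magdon-Ismail and Boutsidis [5] proved that $\Theta(k/\varepsilon)$ variables are necessary and sufficient for a sparse linear encoder to come within $1+\varepsilon$ of PCA.

For the $\ell_1$ loss, let $L$ be an optimal fit of rank $k$. The Kadec–Snobar theorem [6] gives a projection $P$ onto its row space with $\ell_1$ operator norm at most $\sqrt k$. Since $X-XP^\top=(X-L)(I-P)^\top$, linear scores lose at most a factor $1+\sqrt k$. A factor $k^{1/2-o(1)}$ is unavoidable for $\ell_1$ fits from polynomially many (in $k$) selected columns [7]. Related obstructions for finite-rank operators on $L_1$ appear in [8].

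For the Huber loss, the closest work concerns column subset selection, which is a special kind of linear encoder. Song, Woodruff and Zhong [4, Theorem 1.3] proved the $\Omega(\sqrt{\log n})$ bound mentioned above. Woodruff and Yasuda [9, Theorem 1.6] obtained ratio $O(k)$ with $O(k\log\log k\,\log p)$ columns in polynomial time. Bhaskara, Mahabadi and Vakilian [10] reduced the count to $O(k\log p)$. These results do not determine what $k$ or $mk$ components can achieve, and the lower bound in [4] does not address dense loadings.

## 3 Problem Formulation and Main Results

### 3.1 The Price of Linear Scores

Define
$$\mathrm{OPT}_k(X)=\min_{\operatorname{rank}L\le k}\rho(X-L),\qquad \mathrm{LIN}_r(X)=\min_{\operatorname{rank}M\le r}\rho(X-XM^\top).$$
Both minima are attained, since $\rho$ is coercive and both sets of approximating matrices are closed. Every feasible point of (3) has data misfit at least $\mathrm{LIN}_r(X)$.

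Let $\Gamma(p,k,r)$ be the smallest constant such that $\mathrm{LIN}_r(X)\le\Gamma(p,k,r)\,\mathrm{OPT}_k(X)$ for every $X$ with $p$ columns.

A rank-one example shows where the exponent $1/3$ comes from. Let $p=1+a^3$ and let the signal direction be
$$u=e_1+v,\qquad v=(0,a^{-2},\dots,a^{-2})^\top,\qquad \|v\|_1=a,\qquad\|v\|^2=1/a.$$
The first variable carries most of the energy, and the others carry most of the $\ell_1$ mass. A rank-one map that preserves the signal is $M=ub^\top$ with $b_1+b^\top v=1$. There are two cases.

- If $b_1\ge1/2$, then $\|Me_1\|_1\ge a/2$. An outlier in the first variable is copied into all the others.
- If $b^\top v\ge1/2$, then $\|Mv\|^2\ge(a/4)\|v\|^2$. A small perturbation along $v$ is magnified in the first variable.

The Huber loss charges large errors in $\ell_1$ and small errors in squared $\ell_2$. In either case, one kind of error is amplified by a factor of order $a\approx p^{1/3}$.

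### 3.2 Matching Bounds

For positive integers $m,k,p$, put
$$\Phi_m(p,k)=\sqrt k+k^{1/3}(p/k)^{1/(3m)}.$$

**Theorem 1 (Lower bound).** *For each $m\ge1$ there is $c_m>0$ with the following property. For all $k\ge1$ and $p\ge4mk$, there is a matrix $X$ with $p$ columns and at most $4p^4$ rows such that*
$$\rho(X-XBA^\top)\ \ge\ c_m\,\Phi_m(p,k)\,\mathrm{OPT}_k(X)\ >\ 0\qquad\text{for all }A,B\in\mathbb R^{p\times mk}.$$

**Theorem 2 (Upper bound with sparse loadings).** *Let $p\ge mk$, and let $X,L\in\mathbb R^{n\times p}$ with $\operatorname{rank}L\le k$. There are $A,B\in\mathbb R^{p\times mk}$ with $A^\top A=I$ such that*
$$\rho(X-XBA^\top)\le84\,\Phi_m(p,k)\,\rho(X-L).$$
*Each column of $B$ has at most $4k$ nonzero entries, and $B$ has at most $4mk$ nonzero rows.*

See Appendices B and C for the proofs. Together they give $\Gamma(p,k,mk)=\Theta(\Phi_m(p,k))$ for fixed $m$ and $p\ge4mk$. In particular,
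$$\Gamma(p,k,k)=\Theta(\sqrt k+p^{1/3}),\qquad \Gamma(p,k,2k)=\Theta\big(\sqrt k+(kp)^{1/6}\big).$$

The lower bound also limits recovery of the low-rank part. Take $X$ from Theorem 1, and let $L$ attain $\mathrm{OPT}_k(X)$. By (2), every reconstruction satisfies
$$\rho(L-XBA^\top)\ge\big(c_m\Phi_m(p,k)/2-1\big)\,\rho(X-L).$$
For large $p$, the output of the model is therefore much farther from $L$, in Huber loss, than the corrupted input.

### 3.3 The Number of Components

The next result lets the number of components grow freely, and its constants are absolute.

**Theorem 3.** *Let $p\ge2k$ and $K\ge2$, and set*
$$r_*=k\Big(1+\frac{\log(p/k)}{\log K}\Big).$$

*(a) If $r<r_*/86$, then some $X$ with $p$ columns and at most $4p^4$ rows has $\mathrm{LIN}_r(X)>K\,\mathrm{OPT}_k(X)$.*

*(b) If $K\ge1000\sqrt k$, then every $X$ with $p$ columns has a fit $XBA^\top$, with $A^\top A=I$, whose loss is at most $K\,\mathrm{OPT}_k(X)$. The matrix $B$ has at most $r_*$ columns and at most $4r_*$ nonzero rows.*

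See Appendix D for the proof. A fit from $s$ selected columns has the form $XM^\top$ with $\operatorname{rank}M\le s$. Hence, for $K\ge1000\sqrt k$, the optimal size of a column subset is also $\Theta(r_*)$. Taking $k=1$ and padding with zeros to an $n\times n$ matrix gives the $\Omega(\log n)$ bound stated in the introduction.

## 4 Multiscale Hard Instances

### 4.1 From Linear Maps to Data

A *test* in dimension $p_0$ is a triple $(U,\mu,F)$. Here $U\in\mathbb R^{p_0\times k}$ spans the signal. The positive probability vector $\mu\in\mathbb R^{p_0}$ distributes the outliers. The matrix $F$ describes the dense noise: it has $p_0$ rows, at most $p_0$ columns, and $\|F\|_F=1$.

Call $M$ *admissible* if $MU=U$ and $\operatorname{rank}M\le r$. Its amplification is
$$\mathcal K(M)=\max\Big\{\sum_j\mu_j\|Me_j\|_1,\ \|MF\|_F^2\Big\}.$$

**Lemma 1.** *Let $k\le r$, $k<p_0\le p$ and $K\ge4$. Suppose that, for some test in dimension $p_0$, every admissible $M$ has $\mathcal K(M)\ge K$. Then some $X$ with $p$ columns and at most $4p^4$ rows satisfies $\mathrm{LIN}_r(X)\ge(K/10)\,\mathrm{OPT}_k(X)>0$.*

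### 4.2 A Ladder of Scales

We extend the example of Section 3.1 to $m+1$ groups of variables. Groups at geometrically spaced scales also underlie the lower bound of [4]. Our groups all observe the same $k$-dimensional signal, each through its own frame $G_j$. To obtain the right dependence on $k$, it must be expensive in $\ell_1$ to express one frame through the earlier ones.

**Definition 1 (Separated frames).** Let $q\ge k$. Matrices $G_0,\dots,G_m\in\mathbb R^{q\times k}$ with $\|G_j\|_F^2=k$ are *$(\Lambda,\eta)$-separated* if the following holds. For every $i\in\{0,\dots,m\}$ and all $M_0,\dots,M_{i-1}\in\mathbb R^{q\times q}$, there is $Z\in\mathbb R^{k\times q}$ with $\|Z\|\le2$ and
$$\|ZG_i-I\|_*+2\sum_{j<i}\|ZM_jG_j\|_*\ \le\ \eta k+\frac{k}{\Lambda q}\sum_{j<i}\|M_j\|_1.\tag{4}$$

Fix integers $\alpha\ge1$ and $\beta\ge2$. Group $j$ consists of $n_j$ copies of each row of $h_jG_j$, where
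$$n_j=(\alpha^2\beta)^j,\qquad h_j=(\alpha\beta)^{-j},\qquad\text{so that}\qquad n_jh_j=\alpha^j,\qquad n_jh_j^2=\beta^{-j}.\tag{5}$$
Stacking the groups gives $U$. Along the ladder the $\ell_1$ scale increases and the energy decreases. Predicting a group from earlier groups amplifies outliers by about $\Lambda\alpha$. Predicting it from later groups amplifies dense noise by about $\beta$. A map that avoids both costs must predict each group from itself, and this takes rank close to $(m+1)k$.

**Lemma 2.** *Let $G_0,\dots,G_m$ be $(\Lambda,\eta)$-separated, and suppose that $\theta=1-\eta-r/((m+1)k)$ is positive. There is a test in dimension $p_0=q\sum_jn_j\le2q(\alpha^2\beta)^m$ for which every admissible $M$ satisfies*
$$\mathcal K(M)\ge\min\{\theta\Lambda\alpha/2,\ \theta^2\beta/128\}.$$

Identity frames are $(1/2,0)$-separated, as one sees by taking $Z=I$. Random frames give $\Lambda$ of order $\sqrt k$, which produces the factor $k^{1/3}$ in $\Phi_m$.

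**Lemma 3.** *For $m\ge1$ and $0<\eta<1$, there are an integer $D$ and a number $\lambda>0$, depending only on $m$ and $\eta$, such that $(\lambda\sqrt k,\eta)$-separated frames with $q=Dk$ exist for every $k\ge1$.*

The term $\sqrt k$ in $\Phi_m$ is a pure $\ell_1$ effect of the kind studied in [7, 8]. We need it for all linear maps and without a $k^{o(1)}$ loss.

**Lemma 4.** *For $m\ge1$ there are $k_0$ and $\lambda'>0$ with the following property. For $k\ge k_0$ and $p_0=4mk$, there is $U\in\mathbb R^{p_0\times k}$ such that $MU=U$ and $\operatorname{rank}M\le mk$ imply $\|M\|_1\ge\lambda'p_0\sqrt k$.*

Lemmas 1–4 are proved in Appendix B.

## 5 Sparse Loadings That Attain the Bound

Fix $X$ and $L$ as in Theorem 2. Let $c_i$ be the Huber loss of column $i$ of $X-L$, and write $c(I)=\sum_{i\in I}c_i$.

We compute scores by weighted least squares. Lewis weights [11] control the $\ell_1$ amplification, while equal weights control the $\ell_2$ amplification. We compromise by placing a floor under the Lewis weights; a related regularization is used in interior point methods [12]. Variables whose weight is far above the floor are left for a later round.

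**Lemma 5 (One round).** *Let $K\ge\sqrt k$, let $I\subseteq[p]$, and let $N>0$ satisfy $N\ge|I|$. There is a set $H\subseteq I$ with $|H|\le kN/K^3$, which is empty if $N\le K^3$, and a matrix $M$ of rank at most $k$ with at most $4k$ nonzero columns, such that*
$$\rho\big(X_{I\setminus H}-X_IM^\top\big)\le14K\,c(I).$$

Algorithm 1 applies this lemma $m$ times. Fitting columns in rounds goes back to Chierichetti et al. [13], and setting the costliest columns aside follows the analysis in [4]. Here the latter step prevents a factor $m$ in the loss.

> **Algorithm 1.** Sparse linear scores from a given rank-$k$ fit.
>
> **Input:** $X$, $L$, $k$, $m$. Order the variables so that $c_1\ge\dots\ge c_p$. Set $K=2\Phi_m(p,k)$, $R_1=[p]$ and $N_1=p$.
>
> For $t=1,\dots,m$:
> 1. Set $y_t=kN_t/K^3$. Let $I_t=\{i\in R_t:i>y_t\}$ if $t<m$, and let $I_m=R_m$.
> 2. Apply Lemma 5 to $I_t$ and $N_t$, obtaining $H_t$ and $M_t$.
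> 3. Fit the variables in $I_t\setminus H_t$ by $X_{I_t}M_t^\top$.
> 4. Set $R_{t+1}=(R_t\setminus I_t)\cup H_t$ and $N_{t+1}=2y_t$.
>
> **Output:** a factorization $AB^\top=\sum_tM_t$, where each $M_t$ is padded with zeros to size $p\times p$.

Appendix C proves Lemma 5 and analyzes the algorithm.

## 6 Discussion

We have determined the worst-case approximation power of the robust SPCA model. Within the parameter ranges of the theorems: (i) $k$ linear components lose a factor of order $\sqrt k+p^{1/3}$; (ii) a fixed multiple $mk$ lowers the exponent of $p$ to $1/(3m)$ and no further; (iii) loadings with $4k$ nonzero entries attain these orders; and (iv) a ratio independent of $p$ requires a number of components that grows logarithmically in $p$.

With different constants, the results hold for any loss lying between two positive multiples of $\rho$, such as $\sqrt{1+x^2}-1$ or $\log\cosh x$. The lower bounds also hold for centered data, by stacking $X$ on $-X$.

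**Scope.** Our hard data have variables on very different scales, and their dense noise is correlated across variables. The results make no claim about independent noise or about the experiments in [2]. Algorithm 1 requires a low-rank fit $L$ as input. It shows what the model can represent, and does not show that a local method for (3) finds such loadings. In this respect it also differs from the algorithms of [9, 10], which start from $X$ alone.

**Methodological extensions.** To beat Theorem 1 with the same number of components, a method must use nonlinear scores. Huber regression of each observation on the columns of $A$ is one such choice, and it attains $\mathrm{OPT}_k(X)$ for the best $A$. Within the linear model, we have not determined the optimal dependence of $c_m$ on $m$, or the number of components needed for ratios well below $\sqrt k$.

## Appendix A: Technical Preliminaries

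### A.1 Sparsification

We use the following case of the dual-set lemma of Boutsidis, Drineas and Magdon-Ismail [14, Lemma 3.6]. Suppose finitely many $v_i\in\mathbb R^d$ satisfy $\sum_iv_iv_i^\top=I$, and let $c_i\ge0$. Then there are weights $\omega_i\ge0$, at most $4d$ of them nonzero, such that
$$\sum_i\omega_iv_iv_i^\top\succeq\tfrac14I,\qquad\sum_i\omega_ic_i\le\sum_ic_i.\tag{6}$$
If there are at most $4d$ vectors, one simply takes $\omega_i=1$.

### A.2 Random Sign Matrices

Let $\Xi\in\{\pm1\}^{q\times k}$ have independent uniform entries, and let $\Pi$ be a fixed orthogonal projector of rank $d$. There are absolute constants $\gamma,D_0>0$ such that
$$\Pr\big(\big|\|\Pi\Xi\|_F^2-dk\big|\ge t\big)\le2e^{-\gamma t}\qquad\text{for }t\ge dk/2,\tag{7}$$
$$\Pr\big(\sigma_k(\Xi)<\sqrt q/2\big)\le2e^{-\gamma q}\qquad\text{for }q\ge D_0k.\tag{8}$$
The first bound is the Hanson–Wright inequality [15, Theorem 6.2.1] applied to $I_k\otimes\Pi$. The second follows from [15, Theorem 4.6.1].

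### A.3 Maurey's Empirical Method

Let $\mathcal N(d,s,R)$ be the set of averages of $s$ vectors, with repetition allowed, from $\{0,\pm Re_1,\dots,\pm Re_d\}$. Then
$$|\mathcal N(d,s,R)|\le\binom{2d+s}{s}\le\big(e(1+2d/s)\big)^s.\tag{9}$$
Let $T$ be a linear map into a Euclidean space with $\|Te_i\|\le b$ for all $i$. For every $x$ with $\|x\|_1\le R$, some $x^0\in\mathcal N(d,s,R)$ satisfies
$$\|T(x-x^0)\|^2\le R^2b^2/s.\tag{10}$$
To see this, write $x$ as the mean of a distribution on those $2d+1$ vectors, average $s$ independent samples, and compute the variance [16]. Note that the set $\mathcal N(d,s,R)$ does not depend on $T$.

## Appendix B: Proof of the Lower Bound

### B.1 Proof of Lemma 1

Appending zero columns does not change $\mathrm{OPT}_k$ and cannot decrease $\mathrm{LIN}_r$, so we may assume $p=p_0$. The orthogonal projector onto the range of $U$ is admissible and has amplification at most $\sqrt p$. Hence $K\le\sqrt p$.

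Let $Y$ have two kinds of rows:

- the $p$ outlier rows $p^2\mu_je_j^\top$;
- $2p^3$ copies of each row of $p^{-1/2}F^\top$.

By (2), each kind contributes at most $p^2$ to $\rho(Y)$. Let $X_t$ be $tU^\top$ stacked on $Y$. This matrix has rank $p>k$ and at most $k+p+2p^4\le4p^4$ rows. Fitting only its first $k$ rows gives
$$0<\mathrm{OPT}_k(X_t)\le2p^2.$$

We claim that every admissible $M$ has $\rho(Y-YM^\top)\ge p^2K/4$. If $\sum_j\mu_j\|Me_j\|_1\ge K$, then by (2) the outlier rows contribute at least
$$p^2\sum_j\mu_j\|(I-M)e_j\|_1-\frac{p^2}{2}\ \ge\ p^2\Big(K-\frac32\Big)\ \ge\ \frac{p^2K}{4}.$$
Otherwise $\|MF\|_F^2\ge K$, so $\|(I-M)F\|_F^2\ge(\sqrt K-1)^2\ge K/4$. By (2), the remaining rows then contribute at least $p^3\min\{K/(4p),1\}=p^2K/4$. This proves the claim.

Suppose that $\mathrm{LIN}_r(X_t)\le p^2K/5$ for every positive integer $t$, and let $M_t$ be minimizers. Since all $\mu_j$ are positive, the outlier rows keep $M_t$ bounded. The first $k$ rows force $(I-M_t)U\to0$. A limit point $M$ is therefore admissible and has $\rho(Y-YM^\top)\le p^2K/5$, contrary to the claim. So for some $t$,
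$$\mathrm{LIN}_r(X_t)>p^2K/5\ge(K/10)\,\mathrm{OPT}_k(X_t).\qquad\blacksquare$$

### B.2 Proof of Lemma 2

Put $\ell=m+1$. Index the variables by $(j,a,b)$ with $0\le j\le m$, $a\in[q]$ and $b\in[n_j]$. Since $\alpha^2\beta\ge2$, their number $p_0$ is at most $2qn_m$.

Define $J_j:\mathbb R^q\to\mathbb R^{p_0}$ by $(J_jy)_{jab}=h_jy_a$, with zeros outside group $j$. Define $Q_j:\mathbb R^{p_0}\to\mathbb R^q$ by $(Q_jx)_a=\alpha^{-j}\sum_bx_{jab}$. By (5), $Q_iJ_j=\delta_{ij}I$ and $\|J_jy\|^2=\beta^{-j}\|y\|^2$. The triangle and Cauchy–Schwarz inequalities give
$$\sum_i\alpha^i\|Q_ix\|_1\le\|x\|_1,\qquad\sum_i\beta^{-i}\|Q_ix\|^2\le\|x\|^2.\tag{11}$$
The test is
$$U=\sum_jJ_jG_j,\qquad\mu_{jab}=\frac1{\ell qn_j},\qquad F=\frac1{\sqrt{\ell k}}\big[\,J_0G_0,\ \beta^{1/2}J_1G_1,\ \dots,\ \beta^{m/2}J_mG_m\,\big].$$
The entries of $\mu$ sum to one, and $F$ has unit Frobenius norm and $\ell k\le p_0$ columns.

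Let $M$ be admissible. Write $K=\mathcal K(M)$ and $M_{ij}=Q_iMJ_j$. Applying $Q_i$ to $MU=U$ gives
$$\sum_jM_{ij}G_j=G_i.\tag{12}$$

*Blocks below the diagonal.* By (11), for each $j$,
$$\sum_i\alpha^i\|M_{ij}\|_1\le\sum_a\|MJ_je_a\|_1\le h_j\sum_{a,b}\|Me_{jab}\|_1=\alpha^j\ell q\sum_{a,b}\mu_{jab}\|Me_{jab}\|_1.$$
Divide by $\alpha^j$ and sum over $j$. Since $\alpha^{i-j}\ge\alpha$ for $j<i$,
$$\sum_{i,j:\,j<i}\|M_{ij}\|_1\le\ell qK/\alpha.\tag{13}$$

*Blocks above the diagonal.* Again by (11),
$$\sum_{i,j}\beta^{j-i}\|M_{ij}G_j\|_F^2\le\ell k\|MF\|_F^2\le\ell kK.$$
Since $\sum_{i,j:\,j>i}\beta^{i-j}\le2\ell/\beta$, Cauchy–Schwarz yields
$$\sum_{i,j:\,j>i}\|M_{ij}G_j\|_F\le\ell\sqrt{2kK/\beta}.\tag{14}$$

*Rank.* For each $i$, let $Z_i$ be given by Definition 1 for the matrices $M_{i0},\dots,M_{i,i-1}$. Form the $\ell k\times\ell k$ matrix $W$ with blocks
$$W_{ij}=Z_iM_{ij}G_j=(Z_iQ_i)\,M\,(J_jG_j).$$
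It factors through $M$, so its kernel has dimension at least $\ell k-r$. On that kernel $I-W$ is the identity. Hence $\|W-I\|_*\ge\ell k-r$.

On the other hand, (12) gives $W_{ii}-I=(Z_iG_i-I)-\sum_{j\ne i}W_{ij}$. Therefore
$$\|W-I\|_*\le\sum_i\Big(\|Z_iG_i-I\|_*+2\sum_{j<i}\|W_{ij}\|_*+2\sum_{j>i}\|W_{ij}\|_*\Big).$$
Bound the first two terms by (4) and (13). For the last, use $\|W_{ij}\|_*\le2\sqrt k\,\|M_{ij}G_j\|_F$ and (14). This gives
$$\ell k-r\le\ell k\Big(\eta+\frac K{\Lambda\alpha}+4\sqrt{2K/\beta}\Big).$$
Thus $K/(\Lambda\alpha)\ge\theta/2$ or $4\sqrt{2K/\beta}\ge\theta/2$, which is the assertion. $\blacksquare$

### B.3 Proof of Lemma 3

Set $\varepsilon=\eta/(6\sqrt m)$. For an integer $D\ge\max\{D_0,2m/\varepsilon^2\}$ to be chosen, put $q=Dk$ and $\Lambda=\varepsilon\sqrt{k/D}$. Let $G_j=\Xi_j/\sqrt q$ for independent sign matrices $\Xi_j$. Then $\|G_j\|_F^2=k$, and every row of $G_j$ has norm $D^{-1/2}$.

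For $1\le i\le m$, regard the elements of $\mathcal N_i=\mathcal N(iq^2,k^2,\Lambda q)$ as tuples $(M^0_j)_{j<i}$ of $q\times q$ matrices. For each tuple, let $\Pi$ be the orthogonal projector onto the span of all columns of the matrices $M_j^0G_j$, $j<i$. It has rank at most $mk$ and is independent of $G_i$. We require that
$$\sigma_k(G_i)\ge\tfrac12\ \text{ for all }i,\qquad\|\Pi G_i\|_F^2\le\varepsilon^2k\ \text{ for all }i\ge1\text{ and all tuples in }\mathcal N_i.\tag{15}$$
If the second condition fails, $\|\Pi\Xi_i\|_F^2$ exceeds its conditional mean by at least $\varepsilon^2Dk^2/2\ge mk^2$. By (7)–(9), the probability that (15) fails is at most
$$2(m+1)e^{-\gamma Dk}+2m\Big[e(1+2mD^2)\,e^{-\gamma\varepsilon^2D/2}\Big]^{k^2}.$$
For $D$ large in terms of $m$ and $\eta$, this is less than one for every $k\ge1$. Fix frames that satisfy (15).

We now verify (4). For $i=0$, take $Z=G_0^+$, the pseudoinverse. If $\sum_{j<i}\|M_j\|_1>\Lambda q$, take $Z=0$, which makes the left side equal to $k$.

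In the remaining case, apply (10) to the map $(M_j)_{j<i}\mapsto(M_jG_j)_{j<i}$, with $b=D^{-1/2}$. We obtain a tuple in $\mathcal N_i$ with
$$\sum_{j<i}\|(M_j-M_j^0)G_j\|_F^2\le\frac{\Lambda^2q^2}{Dk^2}=\varepsilon^2k.$$
Let $\Pi$ be its projector, and set $Z=G_i^+(I-\Pi)$. Then $\|Z\|\le2$ and
$$\|ZG_i-I\|_*=\|G_i^+\Pi G_i\|_*\le2\sqrt k\,\|\Pi G_i\|_F\le2\varepsilon k.$$
Since $ZM_j^0G_j=0$, we also have
$$\sum_{j<i}\|ZM_jG_j\|_*\le2\sqrt k\sum_{j<i}\|(M_j-M_j^0)G_j\|_F\le2\sqrt m\,\varepsilon k.$$
The left side of (4) is therefore at most $6\sqrt m\,\varepsilon k=\eta k$. The lemma holds with $\lambda=\varepsilon/\sqrt D$. $\blacksquare$

### B.4 Proof of Lemma 4

Choose $\delta>0$ so that $\delta\ln\big(e(1+64m^2/\delta)\big)\le\gamma/2$. For $k^2\ge1/\delta$, put
$$s=\lfloor\delta k^2\rfloor\ge\delta k^2/2,\qquad \Lambda=\sqrt{s/(32p_0)}\ge\sqrt{\delta k/(256m)}.$$
By (9), the set $\mathcal N=\mathcal N(p_0^2,s,\Lambda p_0)$ contains at most $e^{\gamma k^2/2}$ matrices.

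For $M^0\in\mathcal N$, let $\Pi$ project onto the span of $p_0/2$ leading right singular vectors of $I-M^0$. Let $U$ be a random $p_0\times k$ sign matrix. By (7), the event $\|\Pi U\|_F^2\le p_0k/4$ has probability at most $2e^{-\gamma mk^2}$. For large $k$ we can therefore fix $U$ such that
$$\|\Pi U\|_F^2>p_0k/4\qquad\text{for every }M^0\in\mathcal N.\tag{16}$$

Suppose that $MU=U$, $\operatorname{rank}M\le p_0/4$ and $\|M\|_1\le\Lambda p_0$. Apply (10) to the map $Y\mapsto(\sqrt k\,Y,\ YU)$, for which $b^2=2k$. This gives $M^0\in\mathcal N$ with
$$k\|M-M^0\|_F^2+\|(I-M^0)U\|_F^2\le p_0k/16.$$
In particular, $\sigma_{p_0/4+1}(M-M^0)\le1/2$. Also $\sigma_{3p_0/4}(I-M)\ge1$, because $I-M$ is the identity on the kernel of $M$. Weyl's inequality gives $\sigma_{p_0/2}(I-M^0)\ge1/2$. It follows that
$$\|\Pi U\|_F^2\le4\|(I-M^0)U\|_F^2\le p_0k/4,$$
which contradicts (16). The lemma holds with $\lambda'=\sqrt{\delta/(256m)}$. $\blacksquare$

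### B.5 Proof of Theorem 1

Let $r=mk\le p/4$. The matrix $X=p^{-1/2}I$ has $0<\mathrm{OPT}_k(X)\le1/2$. By (2), it has $\mathrm{LIN}_r(X)\ge(p-r)/(2p)\ge1/4$. So a ratio of at least $1/2$ is always attained. Consequently, in the present setting, the conclusion of Lemma 1 holds for $0<K<4$ as well.

*The term $\sqrt k$.* For $k\ge k_0$, use the matrix $U$ of Lemma 4, uniform $\mu$, and any $F$. Lemma 1 gives ratio at least $\lambda'\sqrt k/10$. For $k<k_0$, use the ratio $1/2$. In both cases the ratio is at least a positive multiple of $\sqrt k$, with a constant depending only on $m$.

*The second term.* Apply Lemma 3 with $\eta=1/(2(m+1))$. Then $\theta=1/(2(m+1))$, $q=Dk$ and $\Lambda=\lambda\sqrt k$. Put
$$K_*=\Lambda^{2/3}\Big(\frac p{2q}\Big)^{1/(3m)}=\lambda^{2/3}(2D)^{-1/(3m)}\,k^{1/3}(p/k)^{1/(3m)}.$$
If $K_*<\max\{\Lambda,2\}$, then $\Phi_m(p,k)$ is at most a constant multiple of $\sqrt k$, and the previous step suffices.

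Otherwise take $\alpha=\lfloor K_*/\Lambda\rfloor\ge1$ and $\beta=\lfloor K_*\rfloor\ge2$. Then
$$2q(\alpha^2\beta)^m\le2q\,(K_*^3/\Lambda^2)^m=p.$$
Both $\Lambda\alpha$ and $\beta$ are at least $K_*/2$. Lemmas 2 and 1 give ratio at least $\theta^2K_*/2560$.

Of the two instances, the one with the larger ratio proves the theorem. $\blacksquare$

## Appendix C: Proof of the Upper Bound

### C.1 Proof of Lemma 5

If $I$ is empty or $L_I=0$, take $H=\emptyset$ and $M=0$. Otherwise let $V\subseteq\mathbb R^I$ be the row space of $L_I$, of dimension $d\le k$. Set $\tau=K^2/N$.

*Weights.* We adapt the determinant argument of Lewis [11]. Fix a basis matrix $U_0$ of $V$. Over invertible $T\in\mathbb R^{d\times d}$, minimize
$$\sum_{i\in I}\tau\rho(\|u_i\|/\tau)-\ln|\det T|,$$
where $u_i^\top$ are the rows of $U=U_0T$. The first term is nonnegative and grows linearly in $\|T\|$. The objective therefore tends to infinity as $\|T\|\to\infty$ or as $T$ approaches a singular matrix, and a minimizer exists. The objective is continuously differentiable. Differentiating along $T(I+\epsilon\Delta)$ at the minimizer, for arbitrary $\Delta$, gives
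$$\sum_{i\in I}\frac{u_iu_i^\top}{w_i}=I_d,\qquad w_i=\max\{\|u_i\|,\tau\}.\tag{17}$$

Put $v_i=u_i/\sqrt{w_i}$. By (17), $\|v_i\|\le1$ and $\sum_i\|v_i\|^2=d$. Whenever $w_i>\tau$, we have $w_i=\|v_i\|^2$. Hence
$$\sum_iw_i\le k+N\tau\le2K^2.$$
Let $H=\{i:w_i>K\tau\}$. Since $K\ge1$, the same facts show that $|H|\le k/(K\tau)=kN/K^3$, and that $H$ is empty if $K\tau\ge1$, that is, if $N\le K^3$.

For $z\in\mathbb R^d$, (17) gives $\sum_i\langle u_i,z\rangle^2/w_i=\|z\|^2$. By Cauchy–Schwarz and the definition of $H$,
$$\|Uz\|_1\le\sqrt2\,K\|z\|,\qquad\|(Uz)_{I\setminus H}\|^2\le K\tau\|z\|^2.\tag{18}$$

*Scores.* Apply (6) to the vectors $v_i$ and costs $c_i$, and let $C=\sum_i\omega_iv_iv_i^\top\succeq I_d/4$. For $x\in\mathbb R^I$, define
$$z(x)=C^{-1}\sum_i\frac{\omega_ix_i}{w_i}\,u_i,\qquad Mx=(Uz(x))_{I\setminus H}.$$
The matrix $M$ has rank at most $k$ and at most $4k$ nonzero columns. Since $z(Uy)=y$, we have $Mx=x_{I\setminus H}$ for all $x\in V$.

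The matrix with columns $\sqrt{\omega_i}\,C^{-1}v_i$ has squared spectral norm $\|C^{-1}\|\le4$. Using this, together with $w_i\ge\tau$ and $w_i\ge\|u_i\|$, we get
$$\|z(x)\|^2\le\frac4\tau\sum_i\omega_ix_i^2,\qquad\|z(x)\|\le4\sum_i\omega_i|x_i|.$$
By (18),
$$\|Mx\|^2\le4K\sum_i\omega_ix_i^2,\qquad\|Mx\|_1\le6K\sum_i\omega_i|x_i|.$$

*Loss.* Split $x=g+s$ optimally in each coordinate, as in (1). Applying (1) to $Mx=Mg+Ms$ gives
$$\rho(Mx)\le\tfrac12\|Mg\|^2+\|Ms\|_1\le6K\sum_i\omega_i\rho(x_i).$$
Let $E=X-L$. Summing over the rows of $E_I$ and using (6) yields $\rho(E_IM^\top)\le6K\sum_i\omega_ic_i\le6K\,c(I)$. Since $L_IM^\top=L_{I\setminus H}$, (2) now gives
$$\rho(X_{I\setminus H}-X_IM^\top)=\rho(E_{I\setminus H}-E_IM^\top)\le2c(I)+12K\,c(I)\le14K\,c(I).\qquad\blacksquare$$

### C.2 Proof of Theorem 2

Run Algorithm 1. Its choice $K=2\Phi_m(p,k)$ ensures that $K\ge\sqrt k$ and $K^3\ge8k(p/k)^{1/m}\ge8k$.

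*Every variable is fitted.* Suppose $|R_t|\le N_t$. Both $R_t\setminus I_t$ and $H_t$ have at most $y_t$ elements, so $|R_{t+1}|\le N_{t+1}$. By induction, Lemma 5 applies in every round. Moreover,
$$N_m=p\,(2k/K^3)^{m-1}\le p\,(p/k)^{-(m-1)/m}=k(p/k)^{1/m}\le K^3.$$
Thus $H_m=\emptyset$, and the sets $I_t\setminus H_t$ partition $[p]$.

*The costs add up.* For $t<m$, let $T_t$ be the set of integers in $(y_t/2,y_t]$. These sets lie in $[p]$. They are disjoint because $y_{t+1}=(2k/K^3)y_t\le y_t/4$. We have $|T_t|\ge\lfloor y_t\rfloor/2\ge|H_t|/2$, and every index in $H_t$ exceeds $y_t$. Since the costs are sorted, $c(H_t)\le2c(T_t)$. Therefore
$$\sum_{t=1}^mc(I_t)=c([p])+\sum_{t<m}c(H_t)\le3c([p]).$$
By Lemma 5, the total loss is at most $42K\,c([p])=84\,\Phi_m(p,k)\,\rho(X-L)$.

*Factorization.* Pad each $M_t$ to size $p\times p$. Let $A_t$ be an orthonormal basis of its range, and put $B_t=M_t^\top A_t$. Then $M_t=A_tB_t^\top$, and $B_t$ has at most $k$ columns and at most $4k$ nonzero rows. The matrices $A_t$ are supported on the disjoint sets $I_t\setminus H_t$, so $A=[A_1,\dots,A_m]$ has orthonormal columns. Put $B=[B_1,\dots,B_m]$. If there are fewer than $mk$ columns, extend $A$ orthonormally and append zero columns to $B$. $\blacksquare$

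## Appendix D: Proof of Theorem 3

**(a)** Suppose that $\mathrm{LIN}_r(X)\le K\,\mathrm{OPT}_k(X)$ for every $X$ with $p$ columns and at most $4p^4$ rows. Data of rank exactly $k$ force $r\ge k$.

Take $m=\lceil2r/k\rceil-1$, so that $1\le m\le2r/k$. Use the identity frames, for which $q=k$, $\Lambda=1/2$, $\eta=0$ and $\theta\ge1/2$. Let $\alpha=\beta=\lceil6000K\rceil$. By Lemma 2, every admissible map has amplification at least $\alpha/512>11K$.

If $p\ge2k\alpha^{3m}$, Lemma 1 would give a ratio larger than $K$. Hence $p/k<2\alpha^{6r/k}$. Since $K\ge2$, we have $\alpha\le K^{14}$, and so
$$\frac{\log(p/k)}{\log K}\le1+\frac{84r}k\le\frac{85r}k.$$
It follows that $r_*\le k+85r\le86r$.

**(b)** Take $m=\lceil\log(p/k)/\log K\rceil$. Since $p/k\ge2$, we have $1\le m\le p/k$. Also $mk\le r_*$ and $(p/k)^{1/(3m)}\le K^{1/3}$. From $\sqrt k\le K/1000$ we obtain
$$84\,\Phi_m(p,k)\le84\Big(\frac K{1000}+\frac K{100}\Big)\le K.$$
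Apply Theorem 2 with a matrix $L$ that attains $\mathrm{OPT}_k(X)$. $\blacksquare$
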